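\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\N}[1]{\left\|{#1}\right\|}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Anisotropic Consensus-Based Optimization Converges Without Initial Mass Near the Minimizer: A Sharp Orthant Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Orthant Condition for Anisotropic Consensus-Based Optimization}
\institute{}
\maketitle

\begin{abstract}
The global convergence theorem of Fornasier, Klock and Riedl for anisotropic consensus-based optimization~(CBO) requires initial mass in every ball around the minimizer. We prove that it is enough to have initial mass in every open orthant containing the minimizer. The particles may thus start on a distant sphere, or at finitely many points. The result holds for every noise level and identifies the exact, dimension-independent rate. In the original setting, for a nondegenerate minimum and a positive initial density, it lowers the weight parameter sufficient for accuracy~$\varepsilon$ from order $\varepsilon^{-2}\log(1/\varepsilon)$ to order $\varepsilon^{-1}\log(1/\varepsilon)$. In dimension $d\geq2$ the orthant condition is sharp: whenever it is violated, there is a smooth objective for which an arbitrarily small contamination of the initial law makes CBO fail for all parameters. Finally, if the weight parameter grows superlinearly in time, one occupied orthant suffices for exact convergence. This covers uniform initialization on any box, wherever the minimizer lies.
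\end{abstract}

\section{Introduction}

We are concerned with locating the unique global minimizer
\begin{equation*}
v^*=\operatorname*{arg\,min}_{v\in\bbR^d}\CE(v)
\end{equation*}
of a possibly nonconvex and nonsmooth function $\CE:\bbR^d\to\bbR$ from function values alone. Population-based metaheuristics are used for this task because they are expected to discover regions where the initial population has never been. A guarantee that assumes initial mass arbitrarily close to $v^*$ does not address this ability. The present paper asks how much has to be assumed about the initialization of consensus-based optimization~(CBO).

In its anisotropic form~\cite{CJLZ}, CBO draws particles $V^1,\dots,V^N$ independently from a law $\rho_0$ and, given $\alpha,\lambda,\sigma>0$, moves them according to
\begin{equation*}
dV^i_t=-\lambda\big(V^i_t-v_\alpha(\widehat\rho^N_t)\big)\,dt+\sigma\diag\big(V^i_t-v_\alpha(\widehat\rho^N_t)\big)\,dB^i_t .
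\end{equation*}
Here the $B^i$ are independent Brownian motions, $\widehat\rho^N_t$ is the empirical measure, and
\begin{equation*}
v_\alpha(\varrho):=\frac{\int v\,\omega_\alpha(v)\,d\varrho(v)}{\int\omega_\alpha(v)\,d\varrho(v)},\qquad \omega_\alpha(v):=\exp(-\alpha\CE(v)),
\end{equation*}
is the consensus point. As $N\to\infty$, see~\cite{HQ}, one arrives at the Fokker-Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho_t=\lambda\operatorname{div}\big((v-v_\alpha(\rho_t))\rho_t\big)+\frac{\sigma^2}{2}\sum_{k=1}^d\partial_{kk}\big((v-v_\alpha(\rho_t))_k^2\,\rho_t\big).
\end{equation}
The isotropic noise of~\cite{PTTM} vanishes only at the consensus point. The noise in~\eqref{eq:FP} degenerates on $d$ moving hyperplanes, which cut $\bbR^d$ into $2^d$ orthants, and a particle cannot cross one of these hyperplanes while it is at rest.

\subsubsection{Prior Arts.}
The first mean-field analyses~\cite{CCTT,CJLZ} need well-prepared initial data. Fornasier, Klock and Riedl removed this requirement for isotropic~\cite{FKR24} and anisotropic~\cite{FKR22} noise. Put $\CV(\varrho):=\frac12\int\N{v-v^*}_2^2d\varrho(v)$. Under the assumptions on $\CE$ recalled in Definition~\ref{def:objective}, for $2\lambda>\sigma^2$, and provided that
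\begin{equation}\label{eq:support}
v^*\in\supp\rho_0,
\end{equation}
they show in \cite[Theorem~2]{FKR22} that for $\alpha>\alpha_0(\varepsilon,\tau)$ the functional $\CV(\rho_t)$ decays at rate at least $(1-\tau)(2\lambda-\sigma^2)$ until it first reaches $\varepsilon$. Bonandin, Riedl and Veneruso carried this analysis over to the discrete algorithm~\cite{BRV25} and sharpened it for additively separable objectives~\cite{BRV26}. Condition~\eqref{eq:support} is still assumed in~\cite{BRV26}.

For isotropic noise and $d>1$, Fornasier and Sun~\cite{FS} prove that smooth densities become positive away from the consensus point, and infer that \eqref{eq:support} can be dropped. A full-support result of Sun for non-Dirac data, again isotropic, is described in \cite[Section~1]{LH}. For the anisotropic equation, Li and Huang~\cite{LH} establish well-posedness and regularity, and single out the hyperplane degeneracy as the main difficulty. Long-time results for modified dynamics can be found in~\cite{BDP,FHKM,HKS}. We know of no theorem giving global convergence of~\eqref{eq:FP} without~\eqref{eq:support}.

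\subsubsection{Contribution.}
Theorem~\ref{thm:main} replaces the balls implicit in~\eqref{eq:support} by orthants. It contains \cite[Theorem~2]{FKR22}, removes the restriction on $\sigma$ and the loss in the rate, and lowers the threshold $\alpha_0$ by a power of $\varepsilon$. Mere positivity of $\rho_t$ would not give such a result. The solution depends on $\alpha$, and mass that is exponentially small in $\alpha$ may be invisible to the consensus point. Our main tool is therefore a lower bound for the mass arriving near $v^*$ which is uniform over all bounded paths of the consensus point (Proposition~\ref{prop:mass}).

Theorem~\ref{thm:sharp} shows that the orthant condition is sharp. In particular, unconditional convergence is false for anisotropic noise. Theorem~\ref{thm:cooling} treats growing $\alpha$, as used in the experiments of~\cite{FKR22}, and shows that the minimizer may then lie far outside the convex hull of the initial support.

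\subsubsection{Organization.}
The results are stated in Section~\ref{sec:results}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the other two theorems in Section~\ref{sec:beyond}. Section~\ref{sec:conclusion} lists what remains open.

\subsubsection{Notation.}
We write $B^\infty_r(y):=\{v:\N{v-y}_\infty\leq r\}$. An \emph{open orthant} with apex $z\in\bbR^d$ is a set $\{v:s_k(v-z)_k>0\text{ for all }k\}$ with $s\in\{\pm1\}^d$. The space $\CP_2(\bbR^d)$ of laws with finite second moment carries the Wasserstein distance $W_2$, and $\bbE(\varrho)$ is the mean of $\varrho$. For $p\in[1,2]$ let
\begin{equation*}
\CD_p(\varrho):=\Big(\int\N{v-v^*}_p^p\,d\varrho(v)\Big)^{1/p},\qquad \gamma_p:=\lambda-\frac{p-1}{2}\,\sigma^2,
\end{equation*}
so that $\CD_2(\varrho)=W_2(\varrho,\delta_{v^*})=\sqrt{2\CV(\varrho)}$. Constants $C\geq1$ depend only on $\lambda$ and $\sigma$, and may change from line to line.

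\section{Global Convergence in Mean-Field Law}\label{sec:results}

We fix the notion of solution and then state the three theorems.

\subsection{Weak Solutions and Their Representation}

Throughout, $\CE$ is continuous and bounded below. Besides constant $\alpha$ we admit \emph{schedules}, that is, locally bounded right-continuous functions $\alpha:[0,\infty)\to[0,\infty)$. We abbreviate $m_t:=v_{\alpha(t)}(\rho_t)$.

\begin{definition}
A curve $\rho\in\CC([0,T],\CP_2(\bbR^d))$ is a weak solution of~\eqref{eq:FP} if for all $\phi\in\CC_c^\infty(\bbR^d)$ and $t\in[0,T]$,
\begin{equation*}
\int\phi\,d(\rho_t-\rho_0)=\int_0^t\!\!\int\sum_{k=1}^d\Big(\!-\lambda(v-m_u)_k\,\partial_k\phi+\frac{\sigma^2}{2}(v-m_u)_k^2\,\partial_{kk}\phi\Big)\,d\rho_u\,du .
\end{equation*}
\end{definition}

Existence for data with finite fourth moment, under local Lipschitz and growth conditions on $\CE$, is \cite[Theorem~1]{FKR22}. It extends to piecewise constant schedules by concatenation. As in~\cite{FKR22}, our convergence results apply to every weak solution.

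The map $(\alpha,\varrho)\mapsto v_\alpha(\varrho)$ is continuous on $[0,\infty)\times\CP_2(\bbR^d)$. Hence $m$ is bounded and right-continuous on $[0,T]$, and continuous if $\alpha$ is constant. Regard $m$ as given, so that~\eqref{eq:FP} is linear. The superposition principle \cite[Theorem~2.5]{Tre} states that a narrowly continuous solution of a linear Fokker-Planck equation, whose coefficients are integrable against $d\rho_t\,dt$, consists of the time marginals of a solution of the associated martingale problem. Our coefficients are Lipschitz in $v$, so this martingale problem is well posed. Therefore $\rho_t$ is the law of $V_t$, where
\begin{equation}\label{eq:SDE}
dV_t=-\lambda(V_t-m_t)\,dt+\sigma\diag(V_t-m_t)\,dB_t,\qquad V_0\sim\rho_0 .
\end{equation}
Conversely, if for some path $m$ the law of $V_t$ has consensus point $m_t$ at all times, then these laws form a weak solution by It\^o's formula.

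\subsection{Main Results}

The class of objectives is that of~\cite{FKR22}.

\begin{definition}[Assumptions on the objective]\label{def:objective}
The function $\CE\in\CC(\bbR^d)$
\begin{enumerate}[label=A\arabic*,leftmargin=30pt]
\item\label{A1} attains its infimum $\underline\CE$ at $v^*$, and
\item\label{A2} satisfies, for some $\CE_\infty,R_0,\eta,\nu>0$,
\begin{equation*}
\eta\N{v-v^*}_\infty\leq(\CE(v)-\underline\CE)^\nu\ \text{ on }B^\infty_{R_0}(v^*),\qquad \CE(v)-\underline\CE>\CE_\infty\ \text{ elsewhere.}
\end{equation*}
\end{enumerate}
\end{definition}

\begin{definition}[Assumptions on the initialization]
The law $\rho_0\in\CP_2(\bbR^d)$
\begin{enumerate}[label=I\arabic*,leftmargin=30pt]
\item\label{I1} gives positive mass to every open orthant that contains $v^*$, and
\item\label{I2} gives positive mass to some ball $B^\infty_{r_1}(y)$ such that, for some $R_1>0$,
\begin{equation*}
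\sup\big\{\CE(v):v\in B^\infty_{2r_1}(y)\big\}\leq\inf\big\{\CE(v):v\notin B^\infty_{R_1}(v^*)\big\}.
\end{equation*}
\end{enumerate}
\end{definition}

Both conditions follow from~\eqref{eq:support}. For \ref{I2}, take $y=v^*$, $R_1=R_0$ and $r_1$ small.

Condition~\ref{I2} only keeps the initial consensus point from escaping to infinity as $\alpha\to\infty$. It holds for \emph{every} $\rho_0$ if $\CE$ tends to infinity at infinity, or if $\CE$ equals its supremum outside a bounded set.

Condition~\ref{I1} says that $v^*$ lies in the rectilinear convex hull of $\supp\rho_0$, a notion from computational geometry~\cite{OSW}. It holds for the uniform law on a sphere, or on the vertices of an axis-parallel box, with $v^*$ anywhere inside. If a law gives mass at least $\mu_0$ to each closed orthant with apex $v^*$, then the empirical measure of $n$ samples from it satisfies \ref{I1} with probability at least $1-2^d(1-\mu_0)^n$. For an atomless law, that empirical measure almost surely violates~\eqref{eq:support}.

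\begin{theorem}\label{thm:main}
Assume \ref{A1}, \ref{A2}, \ref{I1} and \ref{I2}, and let $\lambda,\sigma>0$. Fix $p\in[1,2]$ with $\gamma_p>0$, as well as $\varepsilon,\tau\in(0,1)$ and $T\geq1$. There is $\alpha_0>0$, given in~\eqref{eq:alpha0}, such that for every constant $\alpha>\alpha_0$ every weak solution of~\eqref{eq:FP} on $[0,T]$ with initial law $\rho_0$ satisfies
\begin{alignat}{2}
\big|\CD_p(\rho_t)-e^{-\gamma_pt}\,\CD_p(\rho_0)\big|&\leq\tau e^{-\gamma_pt}+\sqrt\varepsilon&\qquad&\text{for all }t\in[0,T],\label{eq:main1}\\
\N{v_\alpha(\rho_t)-v^*}_2&\leq\sqrt\varepsilon&&\text{for all }t\in[\tau,T].\label{eq:main2}
\end{alignat}
The threshold depends on $\CE$ only through the data in \ref{A2} and \ref{I2} and the modulus of continuity at $v^*$. If $v^*\in\supp\rho_0$, one may take $\tau=0$.
\end{theorem}

If $2\lambda>\sigma^2$, the choice $p=2$ shows that $\CV(\rho_t)$ decays at exactly the rate $2\lambda-\sigma^2$ down to order $\varepsilon$, and stays there up to time $T$. The choice $p=1$ is always allowed and gives the rate $\lambda$, however large $\sigma$ is.

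To recover \cite[Theorem~2]{FKR22}, use \eqref{eq:main2} with $\tau=0$ and accuracy $c^2\varepsilon$ for a small $c>0$. Then $\N{v_\alpha(\rho_t)-v^*}_2\leq c\sqrt{\CV(\rho_t)}$ as long as $\CV(\rho_t)\geq\varepsilon$, and \cite[Lemma~1]{FKR22} gives $\frac{d}{dt}\CV(\rho_t)\leq-(2\lambda-\sigma^2-O(c))\CV(\rho_t)$.

\begin{remark}[Size of $\alpha_0$]
Let $\varepsilon\to0$ with $T=O(\log(1/\varepsilon))$ and all other data fixed, and suppose that for some $L,h>0$
\begin{equation}\label{eq:holder}
\CE(v)-\underline\CE\leq L\N{v-v^*}_\infty^h\quad\text{near }v^*.
\end{equation}
If each closed orthant with apex $v^*$ has positive mass, then \eqref{eq:alpha0} with fixed $R$ gives $\alpha_0=O(\varepsilon^{-1/(2\nu)}\log^2(1/\varepsilon))$. If $\rho_0$ has a density bounded below near $v^*$, then \eqref{eq:alpha0} with $R=r$ gives $\alpha_0=O(\varepsilon^{-1/(2\nu)}\log(1/\varepsilon))$.

For a nondegenerate minimum the latter is $O(\varepsilon^{-1}\log(1/\varepsilon))$. The threshold proved in~\cite{FKR22} is of order $\varepsilon^{-2}\log(1/\varepsilon)$, because there the mass of a ball of radius $r$ may decay at a rate of order $r^{-2}$. The smaller order appears in the simplified formula of \cite[Remark~1.3]{BRV26}, which does not include the loss of mass over time.
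\end{remark}

We say that a solution is \emph{trapped} if it converges narrowly to a Dirac mass and some fixed neighborhood of $v^*$ has mass zero at all times.

\begin{theorem}\label{thm:sharp}
Let $v^*\in\bbR^d$, and let $\rho_0\in\CP_2(\bbR^d)$ violate \ref{I1}, so that $\rho_0(Q)=0$ for an open orthant $Q\ni v^*$.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item Let $d\geq2$. There is a smooth $\CE$ which satisfies \ref{A1}, \ref{A2}, and \ref{I2} for every initial law, with the following property. For every $\vartheta\in(0,1)$ there is a law $\varrho$ with two atoms such that the solution starting from $(1-\vartheta)\rho_0+\vartheta\varrho$ is trapped for all $\alpha,\lambda,\sigma>0$. If $v^*$ is interior to the convex hull of $\supp\rho_0$, the same happens for an initial law $f\rho_0$ with $f$ bounded and bounded away from zero.
\item Let $d\geq3$, and let $z$ be the apex of $Q$. There are $c>0$ and a law $\widetilde\rho_0\geq c\rho_0$ from which a trapped solution starts for all $\alpha,\lambda,\sigma>0$ and for every objective that, outside $Q$, is a function of $(|v_k-z_k|)_{k\leq d}$.
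\item Let $d\geq1$, let $\rho_0$ be uniform on a convex body, and let $z\neq v^*$ be the Euclidean projection of $v^*$ onto it. There are smooth objectives $\CE_\xi$, for small $\xi>0$, which coincide on a fixed neighborhood of $v^*$ and satisfy \ref{A1}, \ref{A2} and \ref{I2} with the same data, such that the following holds. Given $\alpha,\lambda,\sigma,T>0$, for all sufficiently small $\xi$ every weak solution has $\N{v_\alpha(\rho_t)-z}_\infty\leq2\xi$ on $[0,T]$.
\end{enumerate}
\end{theorem}

Like~\eqref{eq:support}, condition~\ref{I1} survives when $\rho_0$ is mixed with another law. By~(a), for $d\geq2$ it is the weakest condition on $(\rho_0,v^*)$ with this property under which Theorem~\ref{thm:main} holds. In the interior of the convex hull it is also the weakest sufficient condition on the support. Part~(b) covers coercive objectives, such as a Rastrigin function centered at $z$ with one deeper well added inside $Q$. Part~(c) needs no tuning of $\rho_0$: for a box that misses $v^*$ there is no threshold $\alpha_0$ of the kind given by Theorem~\ref{thm:main} or by~\cite{FKR22}.

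A growing $\alpha$ overcomes this last obstruction. For $z\in\bbR^d$ define the open set
\begin{equation*}
Q(z):=\big\{v:(v-z)_k(v^*-z)_k>0\text{ for all }k\text{ with }z_k\neq v^*_k\big\}.
\end{equation*}
If $z_k\neq v^*_k$ for all $k$, this is the one open orthant with apex $z$ that contains $v^*$.

\begin{theorem}\label{thm:cooling}
Let $\CE$ satisfy \ref{A1} and \ref{A2}. Assume that either $\liminf_{\N v_2\to\infty}\CE(v)/\N v_2>0$, or $\CE$ equals its supremum outside a bounded set. Let $\lambda,\sigma>0$, let $\alpha$ be a schedule with $\alpha(t)/t\to\infty$, let $\rho$ be a weak solution on $[0,\infty)$, and put $z:=v_{\alpha(0)}(\rho_0)$. Fix $p\in[1,2]$ with $\gamma_p>0$.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item If $\rho_0(Q(z))>0$, then $m_t\to v^*$ and $\CD_p(\rho_t)\to0$ as $t\to\infty$.
\item If all open orthants with apex $z$ have positive mass, \eqref{eq:holder} holds, and $\alpha(t)\geq e^{\beta t}$ for large $t$ with $\nu\beta>\gamma_p$, then $\CD_p(\rho_t)=O(e^{-\gamma_pt})$.
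\end{enumerate}
Conversely, if $\alpha(0)=0$ and $\rho_0(Q(z))=0$, then the solution is trapped for some smooth objective in this class with minimizer $v^*$.
\end{theorem}

The point $z$ is the mean of a law equivalent to $\rho_0$. Hence all open orthants with apex $z$ have positive mass if $\supp\rho_0$ is convex with nonempty interior, or is a product of sets with at least two points each. For such data Theorem~\ref{thm:cooling} places no condition on the location of $v^*$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

After an outline, Sections~\ref{sec:evolution}--\ref{sec:mass} supply the ingredients, which are assembled in Section~\ref{sec:assemble}.

\begin{remark}\label{rem:origin}
We normalize $\underline\CE=0$ and $v^*=0$. Sections~\ref{sec:evolution} and~\ref{sec:mass} use nothing but~\eqref{eq:SDE}. Their results therefore hold for schedules, from any starting time, and with any point in the role of $v^*$.
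\end{remark}

\subsection{Proof Sketch}

We keep the scheme of~\cite{FKR22,FKR24}. A bound on $m$ yields mass near $v^*$, a quantitative Laplace principle turns this mass into a better bound on $m$, and a continuity argument closes the loop. In those works the mass is present initially and only has to be retained. Here it has to be transported to $v^*$, while $m$ may move in any way.

Given $V_0$, the coordinates in~\eqref{eq:SDE} are independent. In each coordinate, $m$ spends at least half of the time on one side of $0$, say the left. A particle starting on the right is pulled towards $0$ during these times. Drift and noise are proportional, so Girsanov's theorem lets us strengthen the drift at these times and switch it off at all others, at a cost that does not depend on $m$. The favorable sides of the $d$ coordinates select one orthant. We do not know which, but by \ref{I1} it carries mass.

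\subsection{Evolution of the Mean-Field Limit}\label{sec:evolution}

Each coordinate of~\eqref{eq:SDE} solves a scalar equation
\begin{equation}\label{eq:scalar}
dX_t=(X_t-g_t)(-\lambda\,dt+\sigma\,dB_t),\qquad X_0=x,
\end{equation}
with a deterministic, measurable, locally bounded path $g$. By linearity,
\begin{equation}\label{eq:affine}
X_t=xG_t+Z_t[g],\qquad G_t:=\exp\big(-(\lambda+\sigma^2/2)t+\sigma B_t\big),
\end{equation}
where $Z[g]$ is the solution with $x=0$ and is linear in $g$. The geometric Brownian motion $G$, familiar in this context from~\cite{CJLZ,HJK}, has $\N{G_t}_{L^p}=e^{-\gamma_pt}$. If $K\geq|x|+\sup_{[0,t]}|g|$, It\^o's formula and Gr\"onwall's inequality give the standard bounds
\begin{equation}\label{eq:moments}
\N{X_t}_{L^j}\leq C_je^{C_jt}K\quad(j=2,4,\dots),\qquad \N{X_t-x}_{L^2}\leq CK\sqrt t\quad(t\leq1),
\end{equation}
with $C_j$ depending only on $j,\lambda,\sigma$.

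\begin{lemma}\label{lem:evolution}
Let $p\in[1,2]$ with $\gamma_p>0$, and let $0=u_0<u_1<\dots$ tend to infinity with steps of length at most $1$. Then
\begin{multline*}
\big|\CD_p(\rho_t)-e^{-\gamma_pt}\CD_p(\rho_0)\big|\\
\leq Cd^{1/p}\sum_{n:\,u_n<t}\sqrt{u_{n+1}-u_n}\;e^{-\gamma_p(t-u_n)}\sup_{u\in[u_n,u_{n+1}\wedge t]}\N{m_u}_\infty .
\end{multline*}
In particular, $\CD_1(\rho_t)\leq\CD_1(\rho_0)+CdM$ whenever $\N{m_u}_\infty\leq M$ on $[0,t]$.
\end{lemma}

\begin{proof}
Write $Z_t[g]=\sum_nZ_t[g\mathbf 1_{[u_n,u_{n+1})}]$. The $n$th process vanishes until time $u_n$. By~\eqref{eq:moments}, at time $u':=u_{n+1}\wedge t$ its $L^2$ norm is at most $C\sqrt{u_{n+1}-u_n}\sup_{[u_n,u']}|g|$. Afterwards it is multiplied by the independent factor $G_t/G_{u'}$, whose $L^p$ norm is $e^{-\gamma_p(t-u')}\leq e^\lambda e^{-\gamma_p(t-u_n)}$. Apply this and~\eqref{eq:affine} to each coordinate, and use the triangle inequality for the norm $(\bbE\N{\cdot}_p^p)^{1/p}$. The last claim is the case $p=1$, $u_n=n$. \qed
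\end{proof}

\subsection{Quantitative Laplace Principle}

The next statement is a form of \cite[Proposition~1]{FKR22}. We include its short proof.

\begin{proposition}\label{prop:laplace}
Under \ref{A1} and \ref{A2}, for $\varrho\in\CP_2(\bbR^d)$ and $0<2q\leq\CE_\infty$,
\begin{equation*}
\N{v_\alpha(\varrho)}_\infty\leq\frac{(2q)^\nu}{\eta}+\frac{e^{-\alpha q}\,\CD_1(\varrho)}{\varrho(\{\CE\leq q\})}.
\end{equation*}
\end{proposition}

\begin{proof}
Where $\CE\leq2q$, Assumption~\ref{A2} gives $\N v_\infty\leq(2q)^\nu/\eta$. Elsewhere $\omega_\alpha\leq e^{-2\alpha q}$, whereas $\int\omega_\alpha\,d\varrho\geq e^{-\alpha q}\varrho(\{\CE\leq q\})$. \qed
\end{proof}

This bound says nothing before mass has arrived near $v^*$. The initial phase is covered by \ref{I2}.

\begin{lemma}\label{lem:initial}
Under \ref{I2} there are $M\geq2$ and $t_1\in(0,1]$ such that, for every constant $\alpha>0$, one has $\N{m_t}_\infty\leq M$ on $[0,t_1]$.
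\end{lemma}

\begin{proof}
Splitting the integral defining $v_\alpha(\varrho)$ at $\N v_\infty=R_1$ gives
\begin{equation}\label{eq:crude}
\N{v_\alpha(\varrho)}_\infty\leq R_1+\CD_1(\varrho)\big/\varrho(B^\infty_{2r_1}(y)).
\end{equation}
Let $\kappa:=\rho_0(B^\infty_{r_1}(y))$ and $M:=R_1+2(\CD_1(\rho_0)+1)/\kappa+2$, so that $\N{m_0}_\infty\leq M-2$. If $t\leq1$ and $\N{m_u}_\infty\leq M$ on $[0,t]$, then \eqref{eq:moments} yields
\begin{equation*}
\bbE\N{V_t-V_0}_1\leq C\sqrt t\,(\CD_1(\rho_0)+dM).
\end{equation*}
Choose $t_1$ so that the right-hand side is at most $\min\{1,r_1\kappa/2\}$ for $t\leq t_1$. For such $t$ we get $\CD_1(\rho_t)\leq\CD_1(\rho_0)+1$ and, by Markov's inequality, $\rho_t(B^\infty_{2r_1}(y))\geq\kappa/2$. Thus $\N{m_t}_\infty\leq M-2$ by~\eqref{eq:crude}. Being continuous, $\N{m_t}_\infty$ cannot reach $M$ on $[0,t_1]$. \qed
\end{proof}

\subsection{A Lower Bound for the Mass Arriving near $v^*$}\label{sec:mass}

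For $0\leq r\leq R$ define
\begin{equation*}
\mu(r,R):=\min_{s\in\{\pm1\}^d}\rho_0\big(\{v:-r\leq s_kv_k\leq R\text{ for all }k\}\big).
\end{equation*}
Under \ref{I1}, for each $r>0$ there is $R\geq r$ with $\mu(r,R)>0$. Note also that $\mu(r,r)=\rho_0(B^\infty_r(0))$.

\begin{proposition}\label{prop:mass}
Let $t>0$ and $0<r\leq R$, and suppose that $\N{m_u}_\infty\leq M$ on $[0,t]$. Then
\begin{equation*}
\rho_t\big(B^\infty_{2r}(0)\big)\geq\mu(r,R)\,\exp\Big(-Cd\Big(1+t+\log\frac{M+R}{r}+\frac1t\log^2\frac Rr\Big)\Big).
\end{equation*}
\end{proposition}

For $R=r$ this is a bound of the type of \cite[Proposition~2]{FKR22}, with a decay rate that no longer depends on $r$ or $M$.

The proof rests on three lemmas about~\eqref{eq:scalar}. Two of them steer the process by a change of measure, an idea that goes back to the support theorem~\cite{SV}. For a bounded measurable $b:[0,t]\to\bbR$, let $\bbP^b$ have density
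\begin{equation*}
\exp\Big(\int_0^t\frac{\lambda-b_u}{\sigma}\,dB_u-\frac12\int_0^t\frac{(\lambda-b_u)^2}{\sigma^2}\,du\Big)
\end{equation*}
with respect to $\bbP$. By Girsanov's theorem, under $\bbP^b$ the process $X$ solves~\eqref{eq:scalar} with $b_u$ in place of $\lambda$ and with a $\bbP^b$-Brownian motion $\widetilde B$ in place of $B$. The second moment of the density is $\exp(\sigma^{-2}\int_0^t(\lambda-b_u)^2du)$. By the Cauchy-Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{eq:girsanov}
\bbP(A)\geq\bbP^b(A)^2\exp\Big(-\frac1{\sigma^2}\int_0^t(\lambda-b_u)^2\,du\Big).
\end{equation}

\begin{lemma}\label{lem:stay}
For all $x$, $g$ and $t\geq0$, both $\bbP(X_t\geq x)$ and $\bbP(X_t\leq x)$ are at least $e^{-C(1+t)}$.
\end{lemma}

\begin{proof}
We work under $\bbP^0$, that is, with $b\equiv0$. Then $Y:=X-x$ is a centered martingale with $dY=\sigma(Y+f)\,d\widetilde B$, where $f:=x-g$ is deterministic. The moments $n_j(u):=\bbE^0Y_u^j$ satisfy, for almost every $u$,
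\begin{equation*}
n_2'=\sigma^2(n_2+f^2),\qquad n_4'=6\sigma^2\,\bbE^0\big[Y^2(Y+f)^2\big]\leq12\sigma^2n_4+12\sigma^2f^2n_2 .
\end{equation*}
As $\sigma^2f^2\leq n_2'$, we get $n_4'\leq12\sigma^2n_4+6(n_2^2)'$. Since $(n_2^2)'\geq0$, it follows that $n_4(t)\leq6e^{12\sigma^2t}n_2(t)^2$.

If $n_2(t)=0$, then $X_t=x$ almost surely and we are done. Otherwise we argue as in the Paley-Zygmund inequality. H\"older's inequality gives $(\bbE^0|Y_t|)^2\geq n_2^3/n_4$. As $Y_t$ is centered, we also have $\frac12\bbE^0|Y_t|=\bbE^0Y_t^\pm\leq(n_2\,\bbP^0(\pm Y_t>0))^{1/2}$. Hence
\begin{equation*}
\bbP^0(\pm Y_t>0)\geq\frac{n_2(t)^2}{4n_4(t)}\geq\frac1{24}e^{-12\sigma^2t},
\end{equation*}
and \eqref{eq:girsanov} gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:reach}
Let $t>0$, $0<r\leq R$, $x\leq R$ and $\ell:=\log(R/r)$. If the set $\{u\in[0,t]:g_u\leq0\}$ has Lebesgue measure at least $t/2$, then
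\begin{equation*}
\bbP(X_t\leq2r)\geq\exp\big(-C(1+t+\ell^2/t)\big).
\end{equation*}
\end{lemma}

\begin{proof}
For $x\leq2r$ this follows from Lemma~\ref{lem:stay}, so let $x>2r$. Set
\begin{equation*}
\zeta:=\inf\{u:X_u\leq2r\},\qquad b_u:=\frac{2\ell}{t}\,\mathbf 1_{\{g_u\leq0\}},\qquad I_u:=\int_0^ub_{u'}\,du'.
\end{equation*}
Then $I_t\geq\ell$, and under $\bbP^b$
\begin{equation*}
d\big(e^{I_u}X_u\big)=e^{I_u}b_ug_u\,du+\sigma e^{I_u}(X_u-g_u)\,d\widetilde B_u .
\end{equation*}
Because $b_ug_u\leq0$, this process stopped at $\zeta$ is a positive supermartingale. Thus $2re^\ell\,\bbP^b(\zeta>t)\leq x\leq R$, which means $\bbP^b(\zeta\leq t)\geq1/2$. By~\eqref{eq:girsanov},
\begin{equation*}
\bbP(\zeta\leq t)\geq\frac14\exp\Big(-\frac{\lambda^2t+4\ell^2/t}{\sigma^2}\Big).
\end{equation*}
Conditionally on the past up to $\zeta\leq t$, the process $X_{\zeta+\cdot}$ solves~\eqref{eq:scalar} from $2r$ with the shifted path $g_{\zeta+\cdot}$. Lemma~\ref{lem:stay} is uniform in the path, so $X_t\leq2r$ with conditional probability at least $e^{-C(1+t)}$. \qed
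\end{proof}

These lemmas bound the mass of half-lines. To obtain mass in an interval we must exclude that the law has a gap there. The next lemma is a quantitative version, for our equation, of the known fact that a Malliavin differentiable random variable has connected support, see \cite[Section~2.1]{Nua}.

\begin{lemma}\label{lem:gap}
Let $K\geq|x|+\sup_{[0,t]}|g|$ and $0<a\leq2K$. If $\bbP(X_t\leq a)\geq\theta$ and $\bbP(X_t\geq-a)\geq\theta$ for some $\theta>0$, then
\begin{equation*}
\bbP(|X_t|\leq a)\geq\theta^2(a/K)^4e^{-C(1+t)}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $P:=\bbP(|X_t|\leq a)$. If $P\geq\theta/2$, the claim holds with any $C\geq\log32$. Otherwise both $\{X_t<-a\}$ and $\{X_t>a\}$ have probability at least $\theta/2$. Take $\phi\in\CC^1(\bbR)$ with $\phi=-1$ on $(-\infty,-a]$, $\phi=1$ on $[a,\infty)$ and $|\phi'|\leq2/a$. Then
\begin{equation*}
\operatorname{Var}\phi(X_t)\geq\min_{c\in\bbR}\frac\theta2\big((1-c)^2+(1+c)^2\big)=\theta .
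\end{equation*}
We use two standard facts. First, solutions of equations with Lipschitz coefficients of linear growth belong to the Malliavin space $\mathbb D^{1,2}$, and the derivative solves the linearized equation \cite[Theorem~2.2.1]{Nua}. Here this gives
\begin{equation*}
D_uX_t=\sigma(X_u-g_u)\,G_t/G_u,\qquad u\leq t .
\end{equation*}
The factors $X_u-g_u$ and $G_t/G_u$ are independent, so $\N{D_uX_t}_{L^4}\leq Ce^{Ct}K$ by~\eqref{eq:moments}. Second, the Clark-Ocone formula \cite[Proposition~1.3.14]{Nua} implies the Poincar\'e inequality $\operatorname{Var}F\leq\bbE\int|D_uF|^2du$ on $\mathbb D^{1,2}$. With the chain rule and the Cauchy-Schwarz inequality we find
\begin{equation*}
\theta\leq\frac4{a^2}\int_0^t\bbE\big[\mathbf 1_{\{|X_t|\leq a\}}|D_uX_t|^2\big]\,du\leq Ce^{Ct}\frac{K^2}{a^2}\sqrt P .
\end{equation*}
Squaring completes the proof. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:mass}]
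For each $k$ choose $s_k\in\{\pm1\}$ such that $s_k(m_u)_k\leq0$ on a subset of $[0,t]$ of measure at least $t/2$. This choice is deterministic. Condition on $V_0=v$, where $-r\leq s_kv_k\leq R$ for all $k$. The process $X:=s_k(V_\cdot)_k$ solves~\eqref{eq:scalar} with $g=s_k(m_\cdot)_k$ and $x=s_kv_k\in[-r,R]$. Let
\begin{equation*}
\theta:=\exp\big(-C(1+t+t^{-1}\log^2(R/r))\big).
\end{equation*}
Lemma~\ref{lem:reach} gives $\bbP(X_t\leq2r)\geq\theta$, and Lemma~\ref{lem:stay} gives $\bbP(X_t\geq-2r)\geq\bbP(X_t\geq x)\geq\theta$. By Lemma~\ref{lem:gap} with $a=2r$ and $K=M+R$,
\begin{equation*}
\bbP\big(|(V_t)_k|\leq2r\,\big|\,V_0=v\big)\geq\theta^2\Big(\frac{2r}{M+R}\Big)^4e^{-C(1+t)} .
\end{equation*}
Given $V_0=v$, the coordinates are driven by independent Brownian motions, so these $d$ probabilities multiply. The admissible $v$ have $\rho_0$-mass at least $\mu(r,R)$. \qed
\end{proof}

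\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assemble}

\begin{proof}[Theorem~\ref{thm:main}]
Fix one constant $C$ for which Lemma~\ref{lem:evolution} and Proposition~\ref{prop:mass} hold, and take $M$ and $t_1$ from Lemma~\ref{lem:initial}. Define
\begin{gather*}
t_0:=\min\Big\{t_1,\Big(\frac{\tau}{Cd^{1/p}M}\Big)^2\Big\},\qquad \delta:=\frac{1-e^{-\gamma_p}}{Cd^{1/p}}\sqrt\varepsilon,\\
q:=\frac12\min\big\{(\eta\delta/2)^{1/\nu},\CE_\infty\big\}.
\end{gather*}
Then $t_0\leq\tau$ and $\sqrt d\,\delta\leq\sqrt\varepsilon<1$. By continuity of $\CE$ there is $r\in(0,1]$ with $\CE\leq q$ on $B^\infty_{2r}(0)$. By \ref{I1} there is $R\geq r$ with $\mu(r,R)>0$. Set
\begin{equation}\label{eq:alpha0}
\begin{split}
\alpha_0&:=\frac1q\Big(\Lambda+\log\frac{2(\CD_1(\rho_0)+CdM)}{\delta\,\mu(r,R)}\Big),\\
\Lambda&:=Cd\Big(1+T+\log\frac{M+R}{r}+\frac1{t_0}\log^2\frac Rr\Big).
\end{split}
\end{equation}
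None of these quantities depends on $\alpha$ or on the solution.

Let $\alpha>\alpha_0$ and
\begin{equation*}
T_\alpha:=\sup\big\{t\leq T:\N{m_u}_\infty\leq M\text{ for all }u\in[0,t]\big\}.
\end{equation*}
Lemma~\ref{lem:initial} shows $T_\alpha\geq t_1\geq t_0$. For $t\in[t_0,T_\alpha]$, Proposition~\ref{prop:mass} gives $\rho_t(\{\CE\leq q\})\geq\mu(r,R)e^{-\Lambda}$, and Lemma~\ref{lem:evolution} gives $\CD_1(\rho_t)\leq\CD_1(\rho_0)+CdM$. Inserting both in Proposition~\ref{prop:laplace}, we obtain
\begin{equation}\label{eq:close}
\N{m_t}_\infty\leq\frac\delta2+e^{\Lambda-\alpha q}\,\frac{\CD_1(\rho_0)+CdM}{\mu(r,R)}\leq\delta .
\end{equation}
In particular $\N{m_{T_\alpha}}_\infty<M$, and continuity of $m$ forces $T_\alpha=T$. So \eqref{eq:close} holds on $[t_0,T]$, which proves~\eqref{eq:main2}. Lemma~\ref{lem:evolution} with the partition $0,t_0,t_0+1,t_0+2,\dots$ now yields, for $t\leq T$,
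\begin{align*}
\big|\CD_p(\rho_t)-e^{-\gamma_pt}\CD_p(\rho_0)\big|&\leq Cd^{1/p}\Big(M\sqrt{t_0}\,e^{-\gamma_pt}+\frac{\delta}{1-e^{-\gamma_p}}\Big)\\
&\leq\tau e^{-\gamma_pt}+\sqrt\varepsilon .
\end{align*}

If $v^*\in\supp\rho_0$, take $R=r$. The last term of $\Lambda$ is then absent, so \eqref{eq:close} holds on $(0,T]$ and, by continuity, at $t=0$. The partition $u_n=n$ gives the statement with $\tau=0$. \qed
\end{proof}

\section{Beyond the Orthant Condition}\label{sec:beyond}

We now turn to initial laws which may violate \ref{I1}. We first show how the method can fail, and then what a growing $\alpha$ repairs.

\subsection{Counterexamples}

In this subsection $v^*$ is a general point. For the constant path $m\equiv z$, the solution of~\eqref{eq:SDE} is
\begin{equation}\label{eq:frozen}
(V_t-z)_k=G^k_t\,(V_0-z)_k,\qquad k=1,\dots,d,
\end{equation}
with independent copies $G^k$ of $G$. It converges to $z$ almost surely, and no coordinate of $V_t-z$ changes sign. If $\rho_0(Q(z))=0$, it therefore never visits the neighborhood $Q(z)$ of $v^*$. To obtain a trapped solution it remains to make $z$ the consensus point.

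Fix a smooth concave $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. For $a>0$ let
\begin{equation*}
\CE^a(v):=\psi\big(\N{v-v^*}_2^2/a^2\big).
\end{equation*}
Since $\psi(x)\geq\min\{x,1\}$, this function satisfies \ref{A1} and \ref{A2} with $R_0=a$, $\eta=1/a$ and $\nu=\CE_\infty=1/2$. It equals its supremum outside $B^\infty_a(v^*)$, so \ref{I2} holds for every initial law.

\begin{lemma}\label{lem:trap}
Let $\rho_0\in\CP_2(\bbR^d)$ have mean $z$, let $\rho_0(Q(z))=0$, and let $B^\infty_a(v^*)\subset Q(z)$. For the objective $\CE^a$, every schedule and all $\lambda,\sigma>0$, the weak solution is unique and trapped.
\end{lemma}

\begin{proof}
Along~\eqref{eq:frozen} we have $\CE^a(V_t)=1$ almost surely. The consensus point is thus the mean $\bbE V_t=z+e^{-\lambda t}(\bbE(\rho_0)-z)=z$, and \eqref{eq:frozen} defines a trapped weak solution.

For $\CE^a$, the functions $\omega_\alpha$ and $v\,\omega_\alpha$ are Lipschitz and $\omega_\alpha\geq e^{-\alpha}$. Hence $v_\alpha$ is Lipschitz on bounded subsets of $\CP_2(\bbR^d)$, locally uniformly in $\alpha$. Uniqueness follows by driving two copies of~\eqref{eq:SDE} with the same $V_0$ and $B$ and applying Gr\"onwall's inequality. \qed
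\end{proof}

\begin{proof}[Theorem~\ref{thm:sharp}]
\textbf{Part (a).}
Let $Q$ have apex $z$ and signs $s$, so that $Q=Q(z)$. Moving $z$ along the segment towards $v^*$ shrinks $Q$. If $v^*$ is interior to the convex hull of $\supp\rho_0$, we may therefore assume the same of $z$. Take $\CE=\CE^a$ with $B^\infty_a(v^*)\subset Q$. By Lemma~\ref{lem:trap} it suffices to produce initial laws of the stated forms with mean $z$ and no mass in $Q$.

Put $y:=(z-(1-\vartheta)\bbE(\rho_0))/\vartheta$ and $w:=K(s_1e_1-s_2e_2)$, where $e_1,e_2$ are the first two unit vectors. For large $K$ neither $y+w$ nor $y-w$ lies in $Q$. So $\varrho:=\frac12(\delta_{y+w}+\delta_{y-w})$ has the required properties.

For the second claim, consider the means of the laws $f\rho_0$ with $f$ bounded and bounded away from zero. They form a convex set whose closure contains $\supp\rho_0$. This set thus contains the interior of the convex hull of $\supp\rho_0$, and in particular $z$.

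\smallskip\noindent\textbf{Part (b).}
After a translation and reflections, $z=0$ and $Q=(0,\infty)^d$. Let $S$ be a random element of $\{\pm1\}^d\setminus\{(1,\dots,1)\}$ with $\bbP(S=s)$ proportional to $2^d-d+\sum_js_j$. These weights are positive because $2^d>2d$. The sum of $s_k(2^d-d+\sum_js_j)$ over the whole cube is $2^d$, and so is the omitted term. Hence $\bbE S_k=0$ for all $k$.

Let $U\sim\rho_0$ be independent of $S$, and let $\widetilde\rho_0$ be the law of $V_0:=(S_k|U_k|)_{k\leq d}$. Then $\widetilde\rho_0(Q)=0$. Since $U\notin Q$ almost surely, at least one value of $S$ gives $V_0=U$. So $\widetilde\rho_0\geq c\rho_0$, where $c>0$ is the smallest probability of a value of $S$.

The process~\eqref{eq:frozen} is $V_t=(S_k|U_k|G^k_t)_{k\leq d}$ and stays outside $Q$. By the assumption on the objective, $\omega_\alpha(V_t)$ is a function of $U$ and the $G^k_t$ alone. Therefore $\bbE[V_t\,\omega_\alpha(V_t)]=0$, and \eqref{eq:frozen} defines a trapped weak solution.

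\smallskip\noindent\textbf{Part (c).}
The body lies in $\{v:\langle v-z,v^*-z\rangle\leq0\}$, so $\rho_0(Q(z))=0$. Fix $a\in(0,1)$ with $B^\infty_{3a}(v^*)\subset Q(z)$. For $\xi\in(0,a)$ choose a smooth $\CE_\xi$ such that
\begin{alignat*}{2}
\CE_\xi&=\CE^a\ \text{ on }B^\infty_a(v^*),&\qquad&1\leq\CE_\xi\leq1/\xi\ \text{ outside }B^\infty_a(v^*),\\
\CE_\xi&=1\ \text{ on }B^\infty_{\xi/2}(z),&&\CE_\xi=1/\xi\ \text{ outside }B^\infty_\xi(z)\cup B^\infty_{2a}(v^*).
\end{alignat*}
These functions satisfy \ref{A1}, \ref{A2} and \ref{I2} with data independent of $\xi$. Below, $c',C'>0$ do not depend on $\xi$ or on $t\in[0,T]$.

Suppose that $\N{m_u-z}_\infty\leq2\xi$ for all $u<t$. Apply Proposition~\ref{prop:mass} around $z$, with $r=R=\xi/4$ and $M=2\xi$. As $z$ belongs to the convex body, this gives $\rho_t(B^\infty_{\xi/2}(z))\geq c'\xi^d$.

Next, almost surely there is $k$ with $|v^*_k-z_k|>3a$ and $(V_0-z)_k(v^*-z)_k\leq0$. By~\eqref{eq:affine}, $V_t\in B^\infty_{2a}(v^*)$ then requires $|Z_t[(m-z)_k]|\geq a$. Markov's inequality and \eqref{eq:moments} with $j=2d+2$ give $\rho_t(B^\infty_{2a}(v^*))\leq C'\xi^{2d+2}$.

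Split the integral defining $m_t-z$ into $B^\infty_\xi(z)$, $B^\infty_{2a}(v^*)$ and the rest, and bound the first moment by Lemma~\ref{lem:evolution}. This yields
\begin{equation*}
\N{m_t-z}_\infty\leq\xi+C'e^\alpha\xi^{-d}\big(\xi^{2d+2}+e^{-\alpha/\xi}\big)\leq\tfrac32\xi
\end{equation*}
for small $\xi$. The same estimates hold at $t=0$ without any hypothesis. By continuity, $\N{m_t-z}_\infty$ never reaches $2\xi$ on $[0,T]$. \qed
\end{proof}

\subsection{Convergence Under Cooling}

\begin{proof}[Theorem~\ref{thm:cooling}]
If $\alpha(0)=0$, then $z=\bbE(\rho_0)$, so the converse statement is Lemma~\ref{lem:trap}. For (a) and (b) we normalize as in Remark~\ref{rem:origin}. Constants $C'$ may depend on everything except $t$.

\smallskip\noindent\textbf{Step 1: $v^*\in\supp\rho_1$.}
Fix $r>0$ and $y\in Q(z)\cap\supp\rho_0$. If $z_k\neq0$, then $(y-z)_k$ and $-z_k$ have the same sign, so there is $\chi_k\in\bbR$ with $z_k+e^{-\chi_k}(y-z)_k=0$. If $z_k=0$, choose $\chi_k$ with $e^{-\chi_k}|y_k|<r$. The map $\Phi(v):=(z_k+e^{-\chi_k}(v-z)_k)_{k\leq d}$ then satisfies $\bbP(\N{\Phi(V_0)}_\infty<r)>0$.

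For small $t>0$ let $\widetilde V$ solve~\eqref{eq:SDE} on $[0,t]$ with the same path $m$, but with $\chi_k/t$ in place of $\lambda$ in coordinate $k$. Put $Y_u:=e^{\chi_ku/t}(\widetilde V_u-z)_k$ and $f_u:=e^{\chi_ku/t}(m_u-z)_k$. Then
\begin{equation*}
dY_u=\frac{\chi_k}{t}f_u\,du+\sigma(Y_u-f_u)\,d(B_u)_k .
\end{equation*}
Since $m$ is right-continuous and $m_0=z$, we have $\sup_{u\leq t}|f_u|\to0$ as $t\to0$. It\^o's isometry and Gr\"onwall's inequality give $Y_t\to Y_0$ in $L^2$, that is, $\widetilde V_t\to\Phi(V_0)$. Hence $\bbP(\|\widetilde V_t\|_\infty<r)>0$ for some $t\in(0,1)$.

By Girsanov's theorem the laws of $\widetilde V_t$ and $V_t$ are equivalent, so $\rho_t(B^\infty_r(0))>0$. Proposition~\ref{prop:mass} on $[t,1]$ with $R=r$ gives $\rho_1(B^\infty_{2r}(0))>0$. As $r$ was arbitrary, $v^*\in\supp\rho_1$.

This step did not use that $v^*$ minimizes $\CE$. Under the hypothesis of~(b) it therefore shows $\supp\rho_1=\bbR^d$.

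\smallskip\noindent\textbf{Step 2: $m$ is bounded.}
Assume first that $\CE$ grows at least linearly, so that $\N v_\infty\leq C'(1+\CE(v))$. Let $M_t:=1+\sup_{u\leq t}\N{m_u}_\infty$, and choose $t_2\geq2$ with $\alpha(t)\geq t$ for $t\geq t_2$. For such $t$, Proposition~\ref{prop:mass} on $[1,t]$ with $r=R=1$ gives $-\log\rho_t(B^\infty_2(0))\leq C'(t+\log M_t)$. Let $\pi_t$ be the law proportional to $\omega_{\alpha(t)}\rho_t$. By Jensen's inequality,
\begin{align*}
\int\CE\,d\pi_t&\leq\frac1{\alpha(t)}\log\int e^{\alpha(t)\CE}d\pi_t=-\frac1{\alpha(t)}\log\int\omega_{\alpha(t)}\,d\rho_t\\
&\leq\max_{B^\infty_2(0)}\CE+\frac{C'(t+\log M_t)}{\alpha(t)} .
\end{align*}
As $m_t$ is the mean of $\pi_t$, we get $\N{m_t}_\infty\leq C'(1+\log M_t)$. Thus $M_t\leq M_{t_2}+C'(1+\log M_t)$ for all $t\geq t_2$, and $M_t$ is bounded.

Assume instead that $\CE$ equals its supremum outside $B^\infty_K(0)$. Then $\omega_{\alpha(t)}$ is a positive constant plus a nonnegative function supported in that ball. So $m_t$ is a convex combination of $\bbE(\rho_t)$ and a point of $B^\infty_K(0)$. Since $\frac d{dt}\bbE(\rho_t)=\lambda(m_t-\bbE(\rho_t))$ almost everywhere, the modulus of a coordinate of $\bbE(\rho_t)$ cannot increase while it exceeds $K$. Hence $\bbE(\rho_t)$ and $m_t$ are bounded.

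\smallskip\noindent\textbf{Step 3: Proof of (a).}
By Step~2 and Lemma~\ref{lem:evolution}, $\CD_1(\rho_t)$ is bounded. Fix $q\in(0,\CE_\infty/2]$ and $r>0$ with $\CE\leq q$ on $B^\infty_{2r}(0)$. Step~1 and Proposition~\ref{prop:mass} on $[1,t]$ with $R=r$ give $\rho_t(\{\CE\leq q\})\geq e^{-C't}$ for $t\geq2$. Because $\alpha(t)/t\to\infty$, Proposition~\ref{prop:laplace} yields $\limsup_{t\to\infty}\N{m_t}_\infty\leq(2q)^\nu/\eta$. Letting $q\to0$ shows $m_t\to0$. Lemma~\ref{lem:evolution} with $u_n=n$ then gives $\CD_p(\rho_t)\to0$.

\smallskip\noindent\textbf{Step 4: Proof of (b).}
Pick $\beta'\in(\gamma_p/\nu,\beta)$, and for large $t$ put $q:=e^{-\beta't}$ and $r:=\frac12(q/L)^{1/h}$. By~\eqref{eq:holder}, $\CE\leq q$ on $B^\infty_{2r}(0)$. Since $\rho_1$ has full support, the quantity $\mu$ formed with $\rho_1$ satisfies $\mu(r,1)\geq\mu(0,1)>0$. Moreover $\log(1/r)\leq C't$. Proposition~\ref{prop:mass} on $[1,t]$ with $R=1$ therefore gives again $\rho_t(\{\CE\leq q\})\geq e^{-C't}$. By Proposition~\ref{prop:laplace},
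\begin{equation*}
\N{m_t}_\infty\leq C'e^{-\nu\beta't}+C'\exp\big(C't-e^{(\beta-\beta')t}\big)=O\big(e^{-\nu\beta't}\big).
\end{equation*}
As $\nu\beta'>\gamma_p$, the sum in Lemma~\ref{lem:evolution} with $u_n=n$ is $O(e^{-\gamma_pt})$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For anisotropic CBO with a large fixed weight parameter, the relevant set is the rectilinear convex hull of the initial support. Under the mild condition~\ref{I2}, a minimizer in this hull is found at the same dimension-independent rate as a minimizer in the support, for every noise level. Outside the hull, for $d\geq2$, no guarantee is stable under small contaminations of the initial law. With a superlinear schedule, mass in a single orthant is enough.

Theorem~\ref{thm:main}, like the result it extends, concerns an arbitrary but finite time horizon, and all our statements are about the mean-field equation. Theorem~\ref{thm:sharp} also leaves room for positive results on individual problems. In particular, we do not know whether uniform initialization on a box that misses $v^*$ succeeds for every fixed smooth objective once a constant $\alpha$ is large enough. By Theorem~\ref{thm:sharp}(c), the threshold would have to depend on the landscape away from $v^*$.

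\end{document}
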